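# EXACT CONDITIONS FOR THE PERSISTENCE OF LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Robinson says that bounded strict local minimizing sets survive small perturbations. We prove the converse. For a proper lower semicontinuous function on $R^n$, every epi-convergent perturbation has local minimizers near a given compact set if and only if each neighborhood of that set contains a bounded strict local minimizing set. For a function of class $C^k$ with $k\le2$, the same criterion holds when only perturbations small in $C^k$ are allowed. In both settings we also determine exactly how many local minimizers must survive. The criterion fails for $C^{1,1}$ functions under $C^2$-small perturbations. The case $k\ge3$ is left open.

## 1. Introduction.

When the data of a minimization problem change slightly, some local minimizers merely move, while others disappear. The basic positive result descends from Berge's maximum theorem [3] and is due to Robinson [14, Theorem 3.3]. It concerns a set $M$ that is the set of minimizers of the objective on the closure of a bounded open set $G\supset M$. We call such a set a *well*. Under lower semicontinuity and an abstract constraint qualification, the perturbed problems have wells near $M$, with nearly the same value.

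Robinson later recast the hypotheses in terms of epi-continuity [15], and Kohn and Sternberg [11] proved a counterpart for isolated minimizers of $\Gamma$-limits. Subsequent work has weakened the assumptions in Berge's theorem [4, 6], and has obtained rates and single-valuedness under second-order conditions [2, 8].

These results do not say whether wells are the only source of persistence. The question is delicate for smooth problems. Local minimizers outside wells can form complicated plateaus, and a tilt that removes them from one place may create new ones in a neighboring valley.

Two lines of work come closest. Josz et al. [10, Proposition 2.7] showed that a locally uniform limit of continuous functions without spurious local minimizers has no spurious strict local minimizing sets. This goes in the same direction as Robinson's theorem. In the other direction, Morse's cancellation theorem (see [13]) removes pairs of nondegenerate critical points, and the simplification theorems of [1, 5] remove shallow ones from discrete functions on surfaces with control of the uniform norm. Our results for uniform and epigraphical convergence are close in spirit to these. We know of no earlier converse that controls the first or second derivatives of the perturbation.

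The aim of this paper is to prove such a converse, in every dimension and without nondegeneracy or analyticity assumptions. Section 2 contains the main construction, which removes shallow minimizers by a perturbation with bounded second derivatives. Section 3 uses it to turn Robinson's theorem into a characterization and an exact count. It ends with an example showing that continuity of the second derivatives cannot be replaced by their boundedness.

We write $\mathbb B(x,r)$ for the closed Euclidean ball. A *second-order point* of a $C^2$ function is a point where the gradient vanishes and the Hessian is positive semidefinite. It is *nondegenerate* if the Hessian is positive definite. Every local minimizer is a second-order point, and every nondegenerate second-order point is a strict local minimizer.

Extended real values represent constraints, as usual. A sequence $f_j$ *epi-converges* to $f$ if, at each $x$,

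$$\liminf f_j(x_j)\ge f(x)\quad\text{for every sequence }x_j\to x,\tag{1.1}$$

$$\limsup f_j(x_j)\le f(x)\quad\text{for some sequence }x_j\to x.\tag{1.2}$$

Convergence *in $C^k$* means uniform convergence on compact sets of the derivatives of order at most $k$.

## 2. Removal of shallow minimizers: a perturbation theorem.

The theorem of this section has three hypotheses. The first says that the Hessian varies slowly; its size is not restricted. The second says that from each point one can reach the boundary, or a finite set $T$, without climbing more than one unit. The third says that the points of $T$ are far apart and are almost second-order points. In Section 3 we obtain all three by a change of scale.

**THEOREM 2.1:** *There are constants $\omega\in(0,1)$ and $C$, depending only on $n$, with the following property. Let $f\in C^2(R^n)$, let $K$ be compact, and let $T\subset K$ be finite. Suppose that*

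*(i) $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega$ whenever $|x-y|\le1$;*

*(ii) each $x\in K$ is joined to $T\cup\operatorname{bd}K$ by a path in $K$ on which $f\le f(x)+1$;*

*(iii) distinct points of $T$ are at least $C$ apart, and $|\nabla f|\le\omega$ and $\nabla^2f\succeq-\omega I$ on $T$.*

*Put $K'=\{x\mid\mathbb B(x,C)\subset K\}$. Then there is a compactly supported $C^\infty$ function $\psi$, with $|\psi|,|\nabla\psi|,\|\nabla^2\psi\|\le C$, such that the second-order points of $f+\psi$ in $K'$ are exactly the points of $T\cap K'$. All of them are nondegenerate.*

We shall cut descending channels into the graph of $f$, an idea known in terrain simplification as carving (see [1, Section 1.2]). The ridges left by the cutting must then be rounded. The difficulty is that rounding a ridge can create a minimizer if $f$ is strongly convex across it, so the channels must be placed to prevent this.

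The rounding uses the proximal hull, a close relative of the regularization of Lasry and Lions [12]. Its properties are known (cf. [9, 16]), and we collect those we need.

**LEMMA 2.2:** *Let $b:R^n\to R$ be bounded below, with $b-\frac12|\cdot|^2$ concave, and let $\Lambda>0$. Define $\hat b$ by requiring that $\hat b+\frac\Lambda2|\cdot|^2$ be the convex envelope of $b+\frac\Lambda2|\cdot|^2$. Then $\inf b\le\hat b\le b$, $\hat b\in C^{1,1}$, and $-\Lambda I\preceq\nabla^2\hat b\preceq I$ almost everywhere.*

*Each $x$ is a convex combination $\sum\alpha_iz_i$ of $m\ge1$ distinct points, with all $\alpha_i>0$, such that:*

*a. $\hat b(z_i)=b(z_i)$, and $\hat b+\frac\Lambda2|\cdot|^2$ is affine on the convex hull of the $z_i$.*

*b. If $q\ge b$ is differentiable and $q(z_i)=b(z_i)$, then $\nabla q(z_i)=\nabla\hat b(x)-\Lambda(z_i-x)$.*

*c. If $v=z_i-z_j\ne0$ and $\nabla^2\hat b(x)$ exists, then $\nabla^2\hat b(x)\preceq I-(\Lambda+1)vv^T/|v|^2$.*

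**PROOF:** The function $F=b+\frac\Lambda2|\cdot|^2$ is continuous and grows superlinearly. Hence the value of its convex envelope $\hat F$ at $x$ is attained by a convex combination: $\hat F(x)=\sum\alpha_iF(z_i)$ [16, Corollary 3.47]. Translating all the $z_i$ by $\pm\xi$ gives
$$0\le\hat F(x+\xi)+\hat F(x-\xi)-2\hat F(x)\le(\Lambda+1)|\xi|^2 .$$
This yields the regularity and the Hessian bounds. The bounds on $\hat b$ itself are immediate.

The affine function tangent to $\hat F$ at $x$ lies below $F$ and has the same $\alpha$-average over the $z_i$. It therefore touches $F$ at each $z_i$, which gives (a) and (b). By (a), $v$ is in the kernel of $\nabla^2\hat F(x)$, which gives (c). ∎

**PROOF OF THEOREM 2.1:** Write $H(x)=\nabla^2f(x)$, and let $\lambda(x)$ be its least eigenvalue. Fix
$$D=10^5,\quad d=D/2,\quad\eta=\sqrt{2(D+1)},\quad\ell=\sqrt{32(D+1)},$$
$$\varepsilon=\frac1{2(\ell+\eta+3)},\quad E=(\eta+4)^2.$$
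All further constants depend only on $n$, and $\omega$ is chosen last. "Bounded" means bounded by such a constant, and $o(1)$ denotes a quantity of norm at most a constant times $\omega$.

If $x,y,z$ are at bounded mutual distances, (i) gives
$$\nabla f(x)-\nabla f(y)=H(z)(x-y)+o(1)|x-y|.\tag{2.1}$$
So $\nabla f$ is affine up to $o(1)$ on segments of bounded length, and
$$|f(x)-f(y)|\le\max\{|\nabla f(x)|,|\nabla f(y)|\}\,|x-y|+o(1).\tag{2.2}$$

*Step 1. Paths with bounded gradient.* Call $x\in K$ a *source* if $|\nabla f(x)|\le\varepsilon$ and $\lambda(x)\ge-1/4$. Call a source *short* if $\lambda(x)\le-1/8$.

Let $x$ be a source and put $c=f(x)$. We first define a path $\gamma$ from $x$. If $x$ is not short, follow the path in (ii) until it ends or until $\lambda$ first equals $-1/8$. In the latter case, and at once if $x$ is short, continue for a distance $\ell$ along an eigenvector for $\lambda$, oriented so that the initial slope of $f$ is nonpositive. The second derivative of $f$ along this segment is at most $-1/16$. So $f$ decreases along it, by at least $\ell^2/32=D+1$ in all.

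Thus $f\le c+1$ and $\lambda\ge-1/4-o(1)$ on $\gamma$, and $\gamma$ ends in $T\cup\operatorname{bd}K$ or at a point where $f\le c-D$. If $x$ is short, $\gamma$ has length $\ell$. Otherwise $\lambda\ge-1/8-o(1)$ on $\gamma$.

For $a$ on $\gamma$, let $\pi(a)$ minimize $f+\frac12|\cdot-a|^2$ on $\mathbb B(a,\eta+1)$. This function has Hessian at least $I/2$ on the ball, so $\pi(a)$ is unique and continuous in $a$. Strong convexity also shows that if $|\nabla f(a)|\le\varepsilon$, then $|\pi(a)-a|\le4\varepsilon<1$ and $f(\pi(a))>f(a)-1$.

Let $\sigma_x$ be the path $\pi\circ\gamma$, stopped if and when $f$ first takes the value $c-D$ on it. Since
$$f(\pi(a))+\tfrac12|\pi(a)-a|^2\le f(a)\le c+1,$$
we have $|\pi(a)-a|\le\eta$ along $\sigma_x$. The minimum is therefore interior, and $\nabla f(\pi(a))=a-\pi(a)$.

Consequently $|\nabla f|\le\eta$ and $f\le c+1$ on $\sigma_x$. The path starts at distance less than 1 from $x$. It ends at level $c-D$, or at distance less than 1 from $T$, or within $\eta$ of $\operatorname{bd}K$.

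*Step 2. A graph.* Let $P$ be the union of $T$ and all the $\sigma_x$. Choose a maximal set $V$ with $T\subset V\subset P$ whose points are at least 1 apart. It is finite, and each point of $P$ is at distance less than 1 from $V$.

Call $S=\{v,w\}\subset V$ an *edge* if $|v-w|\le3$ and
$$Q_S(z):=(z-v)\cdot(z-w)>1/4\quad\text{for all }z\in V\setminus S.$$
Singletons are edges. This is a strict variant of the Gabriel graph [7].

If $|v-w|\le3$ and $\{v,w\}$ is not an edge, then some other vertex $z$ satisfies $|z-v|^2+|z-w|^2\le|v-w|^2+\frac12$. Both $|z-v|^2$ and $|z-w|^2$ are then at most $|v-w|^2-\frac12$. This reduction can be repeated at most 17 times in succession. Hence

$$\text{vertices }v,w\text{ with }|v-w|\le3\text{ are joined by a walk in }\mathbb B(v,51).\tag{2.3}$$

Let $\Gamma_0$ be the union of the segments spanned by edges. On $\Gamma_0$ we have $|\nabla f|\le\eta+1$, and within bounded distance of $\Gamma_0$ we have $\lambda\ge-1/2$. We claim that, with $C_1=64(2\eta+3)$,
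$$|H(z)(y-y')|\le C_1|y-y'|\tag{2.4}$$
whenever $y,y'\in\Gamma_0$ and $z$ are at bounded mutual distances.

For $|y-y'|\ge1$ this follows from (2.1). Otherwise write $y=\sum\mu_vv$ and $y'=\sum\mu'_vv$ as convex combinations supported on edges $S$ and $S'$. The function $Q_S-Q_{S'}$ is affine, with gradient of norm at most 8. It exceeds $1/4$ on $S'\setminus S$, is below $-1/4$ on $S\setminus S'$, and vanishes on $S\cap S'$. Evaluating it at $y$ and $y'$ gives
$$\mu(S\setminus S')+\mu'(S'\setminus S)\le32|y-y'|.$$
Distinct edges share at most one vertex, so
$$\textstyle\sum_v|\mu_v-\mu'_v|\le64|y-y'|.\tag{2.5}$$
This inequality is clear if $S=S'$. Now $H(z)(y-y')=\sum(\mu_v-\mu_v')H(z)(v-y)$, and $|H(z)(v-y)|\le2\eta+3$ for $v\in S\cup S'$ by (2.1). This proves (2.4). By (2.5), distinct segments meet only at common vertices.

*Step 3. Heights.* For $v\in V$ put
$$r(v)=\begin{cases}f(v)-d-E&\text{if }v\in T,\\ f(v)-d&\text{if }v\notin T\text{ and }\operatorname{dist}(v,\operatorname{bd}K)\le\eta+1,\\ f(v)+1&\text{otherwise.}\end{cases}$$
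Let $\tau=1/(1+|V|)$. The *cost* of a walk $v_0,\dots,v_k$, where $k\ge0$, is the largest of $r(v_k)+k\tau$ and the numbers $f(v_i)-d+i\tau$ with $i<k$. Let $h(v)$ be the least cost of a walk starting at $v$. Deleting loops does not raise the cost, so this minimum is attained, by a walk with $k\tau\le1$.

We have $h=r$ on $T$ and $h\ge f-d$ on $V\setminus T$. Moreover, either $h(v)=r(v)$, or the second vertex $w$ of an optimal walk satisfies $h(w)\le h(v)-\tau$.

If $x$ is a source and $v\in V$ is at distance less than 1 from $\sigma_x$, then
$$h(v)\le f(x)-d+60(\eta+1).\tag{2.6}$$
To see this, shadow the rest of $\sigma_x$ by vertices at distance less than 1 from it, with consecutive ones at most 3 apart. End at a point of $T$ if $\sigma_x$ ends near $T$. Join these vertices by (2.3) and delete loops. The resulting walk stays within 52 of $\sigma_x$, so (2.2) gives $f\le f(x)+52\eta+2$ on it. Its last vertex has either $r\le f-d$ or $r\le f(x)-D+\eta+2$. This proves (2.6).

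Let $\Gamma$ consist of $V$ and of the segments of those edges whose endpoints have different heights. Extend $h$ affinely along these segments. The construction gives the following property.

(∗) *If $y\in\Gamma\setminus T$, $\operatorname{dist}(y,\operatorname{bd}K)>\eta+1$ and $h(y)\le f(y)$, then $h$ decreases at a positive rate along some segment of $\Gamma$ issuing from $y$.*

*Step 4. Channels.* For $y\in\Gamma$ put $a(y)=y+\nabla f(y)$ and
$$q_y(z)=h(y)-f(y)-\nabla f(y)\cdot(z-y)+\tfrac12|z-y|^2,$$
so that $\nabla q_y(z)=z-a(y)$. Define
$$b=\min\Big\{0,\ \min_{y\in\Gamma}q_y\Big\}.$$
We call $0$ and the $q_y$ the *pieces* of $b$.

Put $\beta_0=d+3\eta+4+\frac12(\eta+1)^2$, $\beta=\beta_0+E$ and $R=\sqrt{2\beta}$. By (2.2), $q_y\ge-\beta$ for every $y$, and $q_y\ge-\beta_0$ if $y$ lies on an edge with no endpoint in $T$. Hence
$$q_y(z)\le0\ \Longrightarrow\ |\nabla q_y(z)|\le R\ \text{ and }\ |z-y|\le R+\eta+1.\tag{2.7}$$
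We require $C\ge R+\eta+6$.

**Claim A.** *For $t\in T$ we have $b=q_t$ on $\mathbb B(t,1)$.*

Let $|z-t|\le1$. Then $q_t(z)\le-d-E+2\le-\beta_0$, which disposes of the zero piece and of the edges that miss $T$. Edges at other points of $T$ are excluded by (2.7) and (iii). Finally, if $y=t+s(v-t)$ lies on an edge at $t$, then
$$\frac{d}{ds}q_y(z)=h(v)-h(t)-(z-y)\cdot(H(y)+I)(v-t)\ge E-(3\eta+1)-4(2\eta+4)>0 .$$
This proves the claim.

**Claim B.** *Let $x'\in K$ and $|\nabla f(x')|\le\varepsilon$. If $\lambda(x')\ge-1/4$ or $\operatorname{dist}(x',\Gamma)\le1$, then $b<0$ on $\mathbb B(x',2)$.*

We first find a vertex $v\in\mathbb B(x',3)$ with
$$h(v)\le f(x')-d+60(\eta+1)+1.$$
If $\lambda(x')\ge-1/4$, then $x'$ is a source, and (2.6) applies to a vertex near the start of $\sigma_{x'}$.

Otherwise take any vertex $v\in\mathbb B(x',3)$. Since $\lambda(v)<-1/4+o(1)$, it lies on $\sigma_x$ for a *short* source $x$. Then $|x-x'|\le\ell+\eta+3$, so $|f(x)-f(x')|\le1$ by (2.2) and the choice of $\varepsilon$. Again (2.6) applies.

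Now $f(v)\ge f(x')-3\eta-1$. For $z\in\mathbb B(x',2)$ we therefore get $q_v(z)\le-d+68\eta+75<0$, as claimed.

*Step 5. Rounding the ridges.* Put
$$\theta=\min\Big\{\frac1{4(C_1+2)^2},\ \frac{\varepsilon^2}{128R^2}\Big\},\qquad\Lambda=\max\Big\{4R,\ \frac{5n+10}{\theta}\Big\},$$
and fix $C=\max\{\beta,\Lambda,R+\eta+6\}$. Let $\hat b$ be given by Lemma 2.2, and let $u=f+\hat b$.

For a point $x$, take the representation $x=\sum\alpha_iz_i$ of the lemma, and put $p=\nabla\hat b(x)$. A piece that equals $b$ at $z_i$ has gradient $p_i=p-\Lambda(z_i-x)$ there. By (2.7), $|p_i|\le R$. Since $p=\sum\alpha_ip_i$, it follows that $|p|\le R$ and $|z_i-x|\le1/2$.

For a given piece $q$, the equation $\nabla q(z)+\Lambda z=p+\Lambda x$ has only one solution. So no piece equals $b$ at two of the $z_i$. Consequently $\hat b=q_t$ on $\mathbb B(t,1/2)$ for $t\in T$, and $\hat b=0$ at distances greater than $R+\eta+2$ from $\Gamma$.

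**Claim C.** *Let $\bar x\in K'$ be within $R+\eta+2$ of $\Gamma$, and put $H=H(\bar x)$ and $A=(H+I)^{-1}$. Suppose that $|x-\bar x|\le1$, $|\nabla u(x)|\le\varepsilon/8$ and $m\ge2$. Then some difference $v=z_i-z_j\ne0$ satisfies $v\cdot Av\ge\theta|v|^2$.*

Note that $0\prec A\preceq2I$. Choose at each $z_i$ a piece equal to $b$ there.

Suppose first that $z_i$ and $z_j$ carry pieces $q_y$ and $q_{y'}$, and put $\xi=y-y'\ne0$. Since $(1+\Lambda)z_i=p+\Lambda x+a(y)$, and likewise for $z_j$, (2.1) gives
$$(1+\Lambda)v=a(y)-a(y')=(H+I)\xi+o(1)|\xi|.$$
Therefore $(1+\Lambda)^2\,v\cdot Av\ge|\xi|^2/4$. By (2.4), $(1+\Lambda)|v|\le(C_1+2)|\xi|$. The claim follows in this case.

In the remaining case there are just two points: $z_0$, carrying the zero piece, and $z_1$, carrying some $q_y$. Put $w=z_1-a(y)$. Then
$$w=\Lambda(z_0-z_1),\qquad p=\alpha_1w,\qquad x-z_1=\alpha_0w/\Lambda.$$
Assume that $w\cdot Aw<\theta|w|^2$. Then $|Aw|^2\le2\theta R^2$, so $|Aw|\le\varepsilon/8$. For $x'=x+Ap$, (2.1) gives
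$$\nabla f(x')=\nabla u(x)-Ap+o(1),$$
$$(H+I)(x-y)=\nabla f(x)+x-a(y)+o(1)=\nabla u(x)+\alpha_0(1+1/\Lambda)w+o(1).$$
The first relation yields $|\nabla f(x')|\le\varepsilon$. Multiplying the second by $A$ yields $|x-y|\le\varepsilon$. Thus $x'\in K$ lies within 1 of both $y$ and $z_0$. Claim B now gives $b(z_0)<0$, whereas $b(z_0)=0$. This contradiction proves Claim C.

*Step 6. Critical points of $u$.* Let $\bar x\in K'\setminus T$ and $\nabla u(\bar x)=0$. We show that there are a matrix $W\succeq0$ and a neighborhood $U$ of $\bar x$ such that
$$\operatorname{tr}(W\nabla^2u)\le-1\quad\text{almost everywhere on }U.\tag{2.8}$$

Let $e$ be a unit eigenvector for $\lambda(\bar x)$. If $\hat b(\bar x)=0$, then $\bar x$ maximizes $\hat b$, so $\nabla f(\bar x)=0$ and $b(\bar x)=0$. Claim B then shows that
$$\hat b(\bar x)=0\ \Longrightarrow\ \lambda(\bar x)<-1/4.\tag{2.9}$$
If $\bar x$ is farther than $R+\eta+2$ from $\Gamma$, then $u=f$ near $\bar x$, and $W=4ee^T$ will do. So assume that it is not, and define $H$ and $A$ as in Claim C.

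We first check that $q_y(\bar x)>\hat b(\bar x)$ for every $y\in\Gamma$. If equality held, $q_y$ would touch $\hat b$ from above at $\bar x$. This would give $\nabla f(\bar x)-\nabla f(y)+\bar x-y=0$, and then $y=\bar x$ by (2.7), (2.1) and $H\succeq-I/2$. It would follow that $h(y)=u(y)\le f(y)$. But $u\le h$ on $\Gamma$, so (∗) would give $u$ a negative directional derivative at $\bar x$, which is impossible.

Take $W=A$ if $\hat b(\bar x)<0$, and $W=A+4(n+2)ee^T$ if $\hat b(\bar x)=0$. In both cases $\operatorname{tr}W(H+I)\le5n+8$. Choose $U\subset\mathbb B(\bar x,1)$ so small that on $U$
$$\min_yq_y>\hat b,\qquad|\nabla u|\le\varepsilon/8,\qquad|\operatorname{tr}W(H(\cdot)-H)|\le1,$$
and also $\hat b<0$ if $\hat b(\bar x)<0$.

Let $x\in U$ be a point where $\nabla^2\hat b$ exists. If $m\ge2$ at $x$, then Claim C and Lemma 2.2(c) give
$$\operatorname{tr}W\nabla^2u(x)\le5n+9-(\Lambda+1)\theta\le-1.$$
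If $m=1$, then $\hat b(x)=b(x)$, and this value must be $0$. Hence $\nabla^2\hat b(x)\preceq0$ and $\hat b(\bar x)=0$. Using (2.9) and $\operatorname{tr}AH\le n$, we get
$$\operatorname{tr}W\nabla^2u(x)\le n-(n+2)+1=-1.$$
This proves (2.8).

*Step 7. Smoothing.* Let $\psi_\delta$ be the convolution of $\hat b$ with a nonnegative even mollifier supported in $\mathbb B(0,\delta)$, where $\delta<1/4$. It has compact support and satisfies the required bounds. On $\mathbb B(t,1/4)$, for $t\in T$, it differs from $q_t$ by a constant. So $f+\psi_\delta$ has positive definite Hessian on that ball, and $t$ is its only critical point there.

Suppose that, for a sequence $\delta\to0$, the function $f+\psi_\delta$ had a second-order point in $K'\setminus T$. A cluster point $\bar x$ of these points would be a critical point of $u$ in $K'\setminus T$. By (2.8) and the continuity of $\nabla^2f$, we would have $\operatorname{tr}W\nabla^2(f+\psi_\delta)<0$ on a fixed neighborhood of $\bar x$ for all small $\delta$. This is a contradiction, so $\psi=\psi_\delta$ has all the stated properties when $\delta$ is small. ∎

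## 3. Persistence in local minimization: main result.

We now apply Theorem 2.1 to the persistence problem. The following definition is the bounded case of Robinson's strict local minimizing set [14, Definition 3.1].

**DEFINITION 3.1:** *Let $f$ be proper and lower semicontinuous on $R^n$, and let $\Omega$ be open. A nonempty set $M$ is a well of $f$ in $\Omega$, with respect to a bounded open set $G$, if $M\subset G$, $\operatorname{cl}G\subset\Omega$, and $M$ is the set of minimizers of $f$ on $\operatorname{cl}G$.*

A well is compact and consists of local minimizers. Any nonempty subset of a well that is relatively open and closed in it is again a well, with respect to each of its sufficiently small open neighborhoods.

For $f\in C^k$, call a point *$k$-stationary* if it satisfies the necessary conditions for a minimum up to order $k$. Thus every point is 0-stationary, the 1-stationary points are the critical points, and the 2-stationary points are the second-order points. The next lemma carries out the change of scale.

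**LEMMA 3.2:** *Let $k\in\{0,1,2\}$, let $f\in C^k(R^n)$, and let $\Omega$ be open. Let $T\subset\Omega$ be a finite set of $k$-stationary points that meets every well of $f$ in $\Omega$. Let $K_0\subset\Omega$ and $L\subset R^n$ be compact. Then there are $C^\infty$ functions, arbitrarily close to $f$ in $C^k(L)$, whose second-order points in $K_0$ are exactly the points of $T\cap K_0$ and are nondegenerate.*

**PROOF:** Choose a compact $K\subset\Omega$ with $K_0\cup T\subset\operatorname{int}K$. Given $x\in K$ and $\mu>0$, let $G$ be the component of $x$ in the open set $\{f<f(x)+\mu\}$.

Suppose that $G$ missed $T\cup\operatorname{bd}K$. Then $\operatorname{cl}G\subset K$, and $f=f(x)+\mu$ on $\operatorname{bd}G$. The minimizers of $f$ on $\operatorname{cl}G$ would form a well in $\Omega$ missing $T$, contrary to hypothesis. Hence $x$ is joined to $T\cup\operatorname{bd}K$ by a path in $K$ on which $f<f(x)+\mu$.

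Multiply $f$ by a smooth cutoff equal to 1 near $K\cup L$, so that it has compact support. For small $r>0$ there are smooth functions $f^r$ and numbers $\mu_r>0$ such that $f^r\to f$ in $C^k$ and $\mu_r\to0$ as $r\to0$, and
$$|f^r-f|\le\mu_rr^k,\qquad\|\nabla^2f^r(x)-\nabla^2f^r(y)\|\le\mu_rr^{k-2}\ \text{ if }|x-y|\le r,$$
$$|\nabla f^r|\le\mu_rr^{k-1}\ \text{ and }\ \nabla^2f^r\succeq-\mu_rr^{k-2}I\ \text{ on }T.$$
Indeed, mollify with an even kernel, at scale $r$ if $k\le1$ and at scale $r^3$ if $k=2$. Take for $\mu_r$ a sufficiently large constant multiple of $r+\kappa(r)$, where $\kappa$ is the modulus of continuity of the $k$th derivative of $f$.

Put $s=3\mu_rr^k/\omega$. For small $r$, the function $x\mapsto f^r(rx)/s$ and the sets $K/r$ and $T/r$ satisfy the hypotheses of Theorem 2.1. For (ii), use the paths found above with $\mu=\mu_rr^k$. Also $K_0/r\subset(K/r)'$ for small $r$.

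Let $\psi$ be the function supplied by the theorem. Then $f^r+s\psi(\cdot/r)$ has the required second-order points. For $i\le k$, the $i$th derivative of $s\psi(\cdot/r)$ is bounded by $3C\mu_rr^{k-i}/\omega$, which tends to 0. ∎

To state the main result, let $\mathcal P$ denote either of two classes of perturbations of $f$:

- all sequences of lower semicontinuous functions that epi-converge to $f$;
- when $f\in C^k$ with $k\in\{0,1,2\}$, all sequences of $C^\infty$ functions that converge to $f$ in $C^k$.

A compact set $S$ is *persistent* for $\mathcal P$ if, for every $(f_j)\in\mathcal P$, each neighborhood of $S$ contains a local minimizer of $f_j$ for all large $j$.

Part (a) below is Robinson's theorem in sequential form, essentially as in [15]. The hypotheses of [14, Theorem 3.3] imply those of (a) along every convergent sequence of parameters. The remaining parts show that nothing more persists than (a) guarantees.

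**THEOREM 3.3:** *Let $f$ be proper and lower semicontinuous on $R^n$, and let $\Omega$ be open.*

*a. Let $M$ be a well of $f$ with respect to $G$. Let $f_j$ be lower semicontinuous functions satisfying (1.1) everywhere and (1.2) at one point of $M$. Then the minimum of $f_j$ on $\operatorname{cl}G$ converges to that of $f$. For large $j$ the minimizers form a well of $f_j$ with respect to $G$, and these wells eventually lie in any given neighborhood of $M$.*

*b. Let $T\subset\Omega$ be a finite, possibly empty, set that meets every well of $f$ in $\Omega$. Then there are $C^\infty$ functions $f_j$ epi-converging to $f$ with the following property: for each compact $K\subset\Omega$ and all large $j$, the second-order points of $f_j$ in $K$ are exactly the points of $T\cap K$, and they are nondegenerate. If $f\in C^k$ with $k\le2$, and the points of $T$ are $k$-stationary, then the convergence can be taken in $C^k$.*

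*c. A compact set $S$ is persistent for $\mathcal P$ if and only if $f$ has a well in every open neighborhood of $S$.*

*d. Let $N$ be the supremum of the numbers of pairwise disjoint wells of $f$ in $\Omega$. For every $(f_j)\in\mathcal P$, the number of local minimizers of $f_j$ in $\Omega$ has lower limit at least $N$. If $N<\infty$, then $f$ has exactly $N$ connected wells in $\Omega$. In that case, for any set $T$ consisting of one point from each of them, some sequence in $\mathcal P$ has the property in (b).*

**PROOF:** (a) Let $c$ be the value of $f$ on $M$. By (1.2), the minima of $f_j$ on $\operatorname{cl}G$ have upper limit at most $c$. By (1.1) and compactness, their lower limit is at least $c$, and every cluster point of minimizers belongs to $M$. Since $M\subset G$, all the assertions follow.

(b) For $f\in C^k$, apply Lemma 3.2 along exhaustions of $\Omega$ and $R^n$ by compact sets.

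In the general case, for large $j$ let $m_j$ be the minimum of $f$ on $\mathbb B(0,j)$, which is finite. Put $L_j=j(j+|m_j|)$ and
$$e_j(x)=\min_{|y|\le j}\{f(y)+L_j|x-y|\}.$$
This function is Lipschitz, and $e_j\le f$ on $\mathbb B(0,j)$. If $y$ attains the minimum, then either $|x-y|\le1/j$ or $e_j(x)\ge j$. It follows that $e_j$ epi-converges to $f$.

Let $M$ be a well of $e_j$ in $\Omega_j=\Omega\cap\{|x|<j\}$, with respect to $G$. Take $x\in M$ and a point $y$ attaining the minimum above. On the segment $[x,y]$ we have $e_j\le e_j(x)$, so the segment cannot meet $\operatorname{bd}G$. Hence $e_j(x)\le e_j(y)\le f(y)$, which forces $y=x$ and $f(x)=e_j(x)$. Since $f\ge e_j$ on $\operatorname{cl}G$, the set $M$ is also a well of $f$, and so it meets $T$.

We may therefore apply Lemma 3.2, with $k=0$, to $e_j$ on $\Omega_j$. Take
$$K_0=\{x\mid|x|\le j-1,\ \operatorname{dist}(x,R^n\setminus\Omega)\ge1/j\},$$
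and choose $f_j$ within $1/j$ of $e_j$ on $\mathbb B(0,j)$. This proves (b).

(c) Sufficiency follows from (a). Conversely, suppose that $f$ has no well in some open set $\Omega\supset S$. Apply (b) with $T=\emptyset$, taking for $K$ a compact neighborhood of $S$ in $\Omega$.

(d) Finitely many disjoint wells are wells with respect to disjoint open sets, so the lower bound follows from (a).

Now let $N<\infty$, and let $M_1,\dots,M_N$ be disjoint wells. Each is connected, since otherwise it would split into two wells. Any well $M$, with respect to $G$ say, meets some $M_i$ by maximality. Then $f$ has the same value on both, so
$$M\cap M_i=M_i\cap\operatorname{cl}G=M_i\cap G.$$
This set is open and closed in $M_i$, and therefore $M\supset M_i$. Thus the $M_i$ are the only connected wells, and $T$ meets every well. The points of $T$ are local minimizers, hence $k$-stationary when $f\in C^k$, and (b) applies. ∎

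If $f$ is finite and continuous, the sequences in (b) can be taken within the parametric framework of [14]. Assign $f$ to the parameter $0$ and $f_j$ to the parameters $\pm1/j$, and interpolate linearly. The resulting family is finite and jointly continuous, so it satisfies all of Robinson's continuity hypotheses.

The count in (d) extends to problems with regular equality constraints. On a compact feasible manifold no exhaustion is needed. We regard a function on such a manifold as being $+\infty$ off it.

**COROLLARY 3.4:** *Let $X$ be a nonempty compact $C^\infty$ submanifold of $R^n$ without boundary, let $f\in C^2(X)$, and let $N\ge1$ be an integer. Then $f$ is a $C^2$ limit of smooth functions on $X$ with at most $N$ local minimizers if and only if it has no $N+1$ pairwise disjoint wells.*

*In particular, $f$ is a $C^2$ limit of smooth functions having a single second-order point, which is nondegenerate, if and only if all its nonempty sublevel sets are connected.*

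**PROOF:** Necessity in the first assertion follows from Theorem 3.3(a). For sufficiency, let $T$ contain one point from each connected well. By the proof of (d), $T$ has at most $N$ points and meets every well.

Take a thin tubular neighborhood $\Omega=\{z+\nu\mid z\in X,\ \nu\perp T_zX,\ |\nu|<\rho\}$, and a function $F\in C^2(R^n)$ with $F(z+\nu)=f(z)+|\nu|^2$ on $\Omega$. Every local minimizer of $F$ in $\Omega$ lies in $X$, so every well of $F$ in $\Omega$ is a well of $f$. Let $F_j\to F$ in $C^2$ be given by Theorem 3.3(b), and put
$$f_j(z)=\min\{F_j(z+\nu)\mid\nu\perp T_zX,\ |\nu|\le\rho/2\}.$$

For large $j$ this problem is strongly convex in $\nu$. Its minimizer $\nu_j(z)$ is interior, is smooth in $z$, and tends to 0 uniformly. In local coordinates $(z,\nu)$, the gradient of $f_j$ is $\partial_zF_j$, and its Hessian is the Schur complement of the $\nu\nu$ block in the Hessian of $F_j$. Hence $f_j\to f$ in $C^2$. Moreover, $z$ is a (nondegenerate) second-order point of $f_j$ exactly when $z+\nu_j(z)$ is one of $F_j$. Since $\nu_j=0$ on $T$, the second-order points of $f_j$ are the points of $T$, and they are nondegenerate.

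For the last assertion, note that if a sublevel set splits into two disjoint nonempty compact sets, then each of them contains a well. Conversely, if two disjoint wells have values $c_1\le c_2$, then the second is a proper open and closed subset of $\{f\le c_2\}$. ∎

The proof of Theorem 3.3 for $k=2$ uses the continuity of the Hessian. The following example shows that a bounded Hessian is not enough.

**EXAMPLE 3.5:** *There is $f\in C^{1,1}(R^2)$ with no wells and with the following property. Let $\delta=10^{-5}$ and $0<\rho\le1$. If $\nabla g$ is $\delta$-Lipschitz and $|\nabla g(0)|\le\delta\rho$, then $f+g$ has a local minimizer in $\mathbb B(0,2\rho)$.*

**PROOF:** Put $\ell_j=2^{-j}/10$. Let $Z$ consist of the horizontal axis together with, for each $j\ge1$ and each odd integer $i$, the four *arms* joining $(i2^{-j},0)$ to $(i2^{-j}\pm\ell_j,\pm\ell_j)$. This set is closed, connected and unbounded.

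Apply Lemma 2.2 to $b=\frac12\operatorname{dist}(\cdot,Z)^2$ with $\Lambda=1$, and let $f=\hat b$. Since $b(z)\ge\frac14\operatorname{dist}(x,Z)^2-\frac12|z-x|^2$ for all $x$ and $z$, we have
$$\tfrac14\operatorname{dist}(\cdot,Z)^2\le f\le b.$$
At a local minimizer of $f$, Lemma 2.2(a) forces $m=1$. Such a point is then a local minimizer of $b$, and so lies in $Z$. A well would therefore be a bounded open and closed subset of $Z$, which is impossible.

Suppose first that $\gamma=|\nabla g(x_0)|>0$ at some $x_0\in[-\rho,\rho]\times\{0\}$. Then $\gamma\le2\delta\rho$. Choose $j$ with $200\gamma\le\ell_j<400\gamma$. There is an arm of generation $j$, based within $10\ell_j$ of $x_0$, whose outward unit direction $e$ satisfies $\nabla g(x_0)\cdot e\le-\gamma/\sqrt2$. Let $z$ be its tip and put $s=\ell_j/8$. On $\mathbb B(z,s)$ we have $|\nabla g-\nabla g(x_0)|\le\gamma/10$, and the distance to $Z$ is the distance to this arm.

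Let $y=z+s\xi$ with $|\xi|=1$. If $|\xi+e|\le1/2$, then
$$g(y)-g(z)\ge s\gamma\,(1/\sqrt2-1/2-1/10)>0.$$
Otherwise $\operatorname{dist}(y,Z)\ge0.48s$, so
$$f(y)\ge s^2/18>1.1\gamma s\ge|g(y)-g(z)|.$$
In both cases $(f+g)(y)>(f+g)(z)$. Hence $f+g$ has a local minimizer in $\mathbb B(z,s)\subset\mathbb B(0,2\rho)$.

Suppose instead that $\nabla g=0$ on $[-\rho,\rho]\times\{0\}$. Then $|g(x_1,x_2)-g(0)|\le\delta x_2^2/2$ for $|x_1|\le\rho$. Choose $a\le\rho$ of the form $2^{-i}/3$ with $i\ge1$. The base of each arm of generation $j$ is at least $2^{-j}/3$ from $(\pm a,0)$. So $Z$ lies in both of the cones $|x_2|\le|x_1\mp a|/2$.

On the boundary of the square $|x_1|+|x_2|\le a$ we therefore have $\operatorname{dist}(x,Z)\ge|x_2|/\sqrt5$. This gives $f\ge x_2^2/20$ and $f+g\ge(f+g)(0)$ there. The minimum of $f+g$ over the square is thus attained at an interior point. ∎

Two restrictions on Theorem 3.3 remain. First, we have not decided whether (c) and (d) hold for perturbations small in $C^k$ with $k\ge3$. The construction of Section 2 controls only two derivatives. Second, general constraints are covered by the epigraphical form of the theorem, in which the feasible set may be perturbed along with the objective. For $C^2$ perturbations of the objective alone, we have treated unconstrained problems and compact feasible manifolds, but not inequality constraints.
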